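# Optimality of Recursive Waterfilling for Energy Harvesting Links: A Short Proof by Water Volumes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recursive geometric waterfilling (RGWF) algorithm of He, Zhao, Zhou, and Niu maximizes the throughput of an energy harvesting transmitter with unlimited battery capacity, when the fading gains and energy arrivals are known in advance. We give a short, self-contained proof of this theorem, for arbitrary positive weights and gains and arbitrary nonnegative arrivals. Each step of RGWF skims off the water above one level and moves it to the newest epoch. A two-case induction then shows that no feasible allocation holds more water than RGWF below any given height. Throughput is an integral of these volumes, so optimality follows. The proof uses no dual variables or optimality conditions, and it never has to locate the epochs at which the battery empties. The optimality of the companion algorithm RGWFn, which minimizes the number of epochs needed to send a given number of bits, is a corollary.**

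***Index Terms*—Energy harvesting, geometric approach, majorization, power allocation, recursion, waterfilling.**

## I. Introduction

A TRANSMITTER that harvests its energy may save it for later but cannot spend it before it arrives. Power allocation over a fading channel is therefore a waterfilling problem in which water moves only forward in time. He *et al.* [1] solve this problem, for an unlimited battery and known gains and arrivals, by adding one epoch at a time and refilling a window of recent epochs. Their main theorem [1, Prop. 2] states that this algorithm, RGWF, reaches the exact optimum in finitely many steps.

The usual route to such a result is through optimality conditions. In [2] and [3], the Karush–Kuhn–Tucker (KKT) conditions show that the optimal water levels form a rising staircase, with an empty battery at each rise. In [4] and [5], algorithms for more general separable objectives are justified by verifying the KKT conditions. In [6], an exchange criterion for polymatroids is used instead. The proof in [1] also follows the KKT route. It assigns multipliers to two parts of the horizon and asserts, without a detailed check, that the combined output is feasible and optimal. To complete such an argument, one must assign levels to all epochs, including those without power, and show that every rise in level occurs at a tight energy constraint.

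In this paper, we compare the output of RGWF directly with an arbitrary competitor, by measuring how much water each keeps below a height $t$. Let $\mu$ be the level found in the latest step. If $t\ge\mu$, all of the harvested water lies below $t$, and no competitor can have more. If $t<\mu$, the newest epoch is full up to $t$ and the earlier epochs are unchanged below $t$, so induction applies. One integration finishes the proof. Neither multipliers nor the staircase characterization are needed.

The ingredients have precedents. Comparison at every threshold is the classical method of majorization [7], and threshold potentials have recently been applied to online waterfilling in [8]. It is known from Veinott [9] and Fujishige [10], and in a form covering the present objective from [11], that one allocation can optimize a whole family of objectives. Vidal *et al.* [12] show that extending the horizon can only lower the earlier optimal allocations. Truncation at a new level also appears in dynamic programming for isotonic regression [13]. None of these results is assumed below. Our contribution is the direct argument for RGWF.

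Section II states the problem, and Section III describes the waterfilling subroutine. Section IV contains the algorithm and the proof. Section V treats completion time, Section VI gives an example, and Section VII concludes.

## II. System Model and Problem Statement

There are $K$ epochs. Epoch $i$ has weight $w_i>0$ and gain $a_i>0$, and energy $E_i\ge0$ arrives at its start. Logarithms written $\log$ are to base 2. For a horizon $L\le K$, the problem is

$$
\begin{aligned}
\max_{x}\quad & R_L(x)=\sum_{i=1}^{L}w_i\log(1+a_ix_i)\\
\text{subject to}\quad & x_l\ge0,\qquad \sum_{i=1}^{l}x_i\le\sum_{i=1}^{l}E_i,\qquad l=1,\dots,L.
\end{aligned}
\tag{1}
$$

For $L=K$, this is problem (2)–(4) of [1].

As in [1], picture epoch $i$ as a column of width $w_i$ whose floor is at height $d_i=1/(a_iw_i)$. The volume that fills this column to height $t$ is

$$
c_i(t)=w_i(t-d_i)^+,
$$

which is nondecreasing in $t$. Under an allocation $s$, the *surface* of epoch $i$ is at height $h_i=d_i+s_i/w_i$, so that $c_i(h_i)=s_i$. The epoch is *wet* if $s_i>0$ and *dry* otherwise.

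## III. Geometric Waterfilling With a Sum Power Constraint

The subroutine of RGWF, geometric waterfilling (GWF), receives a window of epochs and a budget $S\ge0$. We need only the fact that it returns a level $\mu$ and the powers $c_i(\mu)$, with

$$
\sum_{i\in\text{window}}c_i(\mu)=S. \tag{2}
$$

To check this, number the epochs of the window, for this section only, so that $d_1\le\dots\le d_m$. Put $d_{m+1}=\infty$ and $C(t)=\sum_{i=1}^m c_i(t)$. For $S>0$, formulas (10)–(14) of [1] read

$$
k^*=\max\{k\le m: C(d_k)<S\},\qquad
\mu=d_{k^*}+\frac{S-C(d_{k^*})}{w_1+\dots+w_{k^*}},
$$

with power $w_i(\mu-d_i)$ for $i\le k^*$ and zero power otherwise. Between $d_{k^*}$ and $d_{k^*+1}$, the function $C$ is affine with slope $w_1+\dots+w_{k^*}$. It starts below $S$ and, by the choice of $k^*$, reaches $S$. It does so at $\mu$, which gives (2) and shows that the powers are $c_i(\mu)$. For $S=0$, take $\mu=d_1$ and all powers zero.

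## IV. Recursive Geometric Waterfilling

### A. Algorithm RGWF

Let $\mathrm{RGWF}(0)$ be the empty allocation. For $L=1,\dots,K$, the next allocation is computed as follows.

> **Algorithm 1** (RGWF [1], step $L$)
>
> Let $s'=\mathrm{RGWF}(L-1)$, with surfaces $h'_i$. For $n=L,L-1,\dots,1$:
>
> 1. Apply GWF to the window $[n,L]$ with budget $S_n=E_L+\sum_{i=n}^{L-1}s'_i$. Call the resulting level $\mu_n$.
> 2. *Reject* the window if some epoch before $n$ is wet in $s'$ and the last such epoch $e$ has $h'_e>\mu_n$.
> 3. Otherwise *accept* the window, and end step $L$ with
> $$\mathrm{RGWF}(L)=\big(s'_1,\dots,s'_{n-1},\,c_n(\mu_n),\dots,c_L(\mu_n)\big).$$

Two boundary cases of the pseudocode in [1] need a convention. First, a window with no wet epoch before it is accepted. This includes $n=1$, as in Example 2 of [1]. Second, a window with zero budget has the level of its lowest floor, in agreement with the discussion of Fig. 3 in [1].

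### B. Optimality of RGWF

We first describe the net effect of the inner loop. Only the accepted window and the window tried just before it need to be examined.

*Proposition 1:* Let $s'=\mathrm{RGWF}(L-1)$ and $s=\mathrm{RGWF}(L)$, and let $\mu$ be the level of the accepted window. Then

$$
s_i=\min\{s'_i,\,c_i(\mu)\}\quad(i<L),\qquad s_L=c_L(\mu). \tag{3}
$$

Moreover, no wet epoch has a higher surface than a later epoch:

$$
s_i>0,\quad i\le j\le L\quad\Longrightarrow\quad h_i\le h_j. \tag{4}
$$

*Proof of Proposition 1:* By induction, we may assume (4) for $s'$, which is vacuous when $L=1$. Let $[n,L]$ be the accepted window. The formula for $s_L$ holds by construction.

For $i<n$, we have $s_i=s'_i$, so we need $s'_i\le c_i(\mu)$. This is clear if $i$ is dry in $s'$. If it is wet, then (4) and the acceptance test give $h'_i\le h'_e\le\mu$, which suffices.

For $n\le i<L$, we have $s_i=c_i(\mu)$, so we need $c_i(\mu)\le s'_i$. The window $[n+1,L]$ was rejected. Hence $\mu_{n+1}<H$, where $H$ is the surface of the last wet epoch of $s'$ among $1,\dots,n$. Either that epoch is $n$ or $s'_n=0$, and in both cases $c_n(H)\ge s'_n$. By (2),

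$$
\sum_{j=n}^{L}c_j(H)\ \ge\ s'_n+S_{n+1}\ =\ S_n\ =\ \sum_{j=n}^{L}c_j(\mu).
$$

All the $c_j$ are nondecreasing, so the differences $c_j(H)-c_j(\mu)$ cannot have opposite signs. Each of them is therefore nonnegative. Since $H\le h'_i$ by (4), we obtain $c_i(\mu)\le c_i(H)\le c_i(h'_i)=s'_i$. This proves (3).

Finally, (4) for $s$ is inherited from $s'$ when $j<n$. When $j\ge n$, the relations $0<s_i\le c_i(\mu)$ and $s_j=c_j(\mu)$ give $h_i\le\mu\le h_j$. ∎

*Proposition 2 (main theorem of [1]):* RGWF terminates after at most $K(K+1)/2$ calls to GWF. For every $L\le K$, $\mathrm{RGWF}(L)$ is the unique optimal solution of (1).

*Proof of Proposition 2:* Step $L$ makes at most $L$ calls, because $[1,L]$ is never rejected. Let $s'$, $s$, and $\mu$ be as in Proposition 1. By (2), step $L$ adds exactly $E_L$ to the total power, so $\sum_{i\le L}s_i=\sum_{i\le L}E_i$. By (3), it increases no earlier power. Hence $s$ is feasible, by induction.

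For an allocation $x$, let

$$
V_L(x,t)=\sum_{i=1}^{L}\min\{x_i,\,c_i(t)\}
$$

be the volume of its water below height $t$ in the first $L$ epochs. We claim that

$$
V_L(x,t)\le V_L(s,t)\qquad\text{for every feasible }x\text{ and every }t>0. \tag{5}
$$

We use induction on $L$, starting from $V_0=0$. If $t\ge\mu$, then (3) gives $s_i\le c_i(t)$ for all $i$, so

$$
V_L(s,t)=\sum_{i=1}^{L}E_i\ \ge\ \sum_{i=1}^{L}x_i\ \ge\ V_L(x,t).
$$

If $t<\mu$, then (3) gives $\min\{s_i,c_i(t)\}=\min\{s'_i,c_i(t)\}$ for $i<L$, and $s_L\ge c_L(t)$. The first $L-1$ entries of $x$ are feasible for horizon $L-1$, so

$$
V_L(s,t)=V_{L-1}(s',t)+c_L(t)\ \ge\ V_{L-1}(x,t)+c_L(t)\ \ge\ V_L(x,t).
$$

This proves (5).

It remains to express throughput in terms of volumes. For $u\ge0$, the inequality $t>d_i+u/w_i$ is equivalent to $u<c_i(t)$. Exchanging the order of integration of a positive function therefore gives

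$$
w_i\ln(1+a_ix_i)=\int_0^{x_i}\frac{du}{d_i+u/w_i}
=\int_0^{x_i}\!\!\int_{d_i+u/w_i}^{\infty}\frac{dt}{t^2}\,du
=\int_0^\infty\min\{x_i,c_i(t)\}\,\frac{dt}{t^2}.
$$

Summing over $i$, we obtain

$$
R_L(x)=\frac1{\ln2}\int_0^\infty V_L(x,t)\,\frac{dt}{t^2}. \tag{6}
$$

By (5) and (6), $R_L(x)\le R_L(s)$ for every feasible $x$. The maximizer is unique because $R_L$ is strictly concave and the feasible set is convex. ∎

*Remark 1:* The logarithm enters the optimality argument only through the weight $t^{-2}$ in (6). By (5), the same allocation is optimal for any other nonnegative weight that keeps the integral finite. This is an instance of the simultaneous optimality studied in [9]–[11].

## V. Transmission Completion Time Minimization

Given $B>0$ bits, the second problem of [1] asks for the least $N\in\{1,\dots,K\}$ such that some allocation feasible for horizon $N$ has $R_N(x)=B$.

Algorithm RGWFn runs RGWF until the first horizon $N^*$ at which $s=\mathrm{RGWF}(N^*)$ satisfies $R_{N^*}(s)\ge B$. It then sets $B_1=B-R_{N^*-1}(s)$, where $R_0=0$, and replaces the last power by

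$$
\frac{2^{B_1/w_{N^*}}-1}{a_{N^*}}. \tag{7}
$$

*Proposition 3:* If no such $N^*\le K$ exists, the problem is infeasible. Otherwise, $N^*$ is its optimal value, and RGWFn returns an optimal allocation.

*Proof of Proposition 3:* By Proposition 2, no feasible allocation delivers $B$ bits at a horizon where RGWF delivers fewer. This proves the first assertion and excludes every $N<N^*$. It also shows that $B_1>0$, since the first $N^*-1$ entries of $s$ are feasible for horizon $N^*-1$. The stopping rule gives $B_1\le w_{N^*}\log(1+a_{N^*}s_{N^*})$. Thus (7) lies in $(0,s_{N^*}]$, and the modified allocation is feasible and delivers exactly $B$ bits. ∎

## VI. Numerical Example

Take $K=4$, unit weights, floors $d=(1,5,3,1)$, and arrivals $E=(3,0,2,0)$. Each of the first three steps accepts its first window, giving $s'=(3,0,2)$ with surfaces $(4,5,5)$. The fourth step proceeds as follows.

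| Window | Budget | Level | Surface compared | Outcome |
|---|---|---|---|---|
| $[4,4]$ | 0 | 1 | $h'_3=5$ | rejected |
| $[3,4]$ | 2 | 3 | $h'_1=4$ | rejected |
| $[2,4]$ | 2 | 3 | $h'_1=4$ | rejected |
| $[1,4]$ | 5 | $10/3$ | none | accepted |

The output is $s=(7/3,\,0,\,1/3,\,7/3)$. As (3) predicts, the water above height $10/3$ has been skimmed into epoch 4, namely $2/3$ from epoch 1 and $5/3$ from epoch 3.

Both cases of (5) can be seen here. Below height $2$, the old allocation held one unit and the new column adds one more, which is all it can hold. Below height $4$ lie all five harvested units.

The optimal throughputs for horizons 3 and 4 are $\log(20/3)$ and $\log(1000/81)$. For $B=3$, RGWFn therefore stops at $N^*=4$, and (7) lowers the last power to $29/25$.

## VII. Conclusion

For a link with an unlimited battery and known gains and arrivals, each step of RGWF truncates the previous allocation at a single level and fills the new epoch to that level. This operation preserves feasibility and keeps the volume of water below every height as large as possible. Integrating over the height proves that RGWF maximizes throughput, and the optimality of RGWFn follows.
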